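# Approximation by Ridge Functions and Neural Networks with Integer Coefficients

Claude

*Autonomous unpublished manuscript*

We determine the closure in $C(K)$, where $K\subset\mathbb R^s$ is compact, of the networks $\sum c(\mathbf m,k)\,\sigma(\langle\mathbf m,\mathbf x\rangle+k)$ in which the weights, the thresholds, and the coefficients are all integers. For a class of functions $\sigma$ that contains every continuous sigmoidal function of bounded variation, as well as $t_+=\max(t,0)$, the distance from $f$ to these networks equals the largest error that is forced at a single rational point. In particular, the coefficients $\pm1$ give density for every strictly increasing sigmoidal function. For $t_+$, the closure consists of the functions that map $K\cap q^{-1}\mathbb Z^s$ into $q^{-1}\mathbb Z$ for every $q$.

## 1. Introduction

Networks with one hidden layer and a sigmoidal activation function $\sigma$ are dense in $C(K)$ (Cybenko [5]). Chui and Li [4] showed that integer weights and thresholds are enough, so that the only real parameters left in their networks

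$$\sum_{(\mathbf m,k)\in J}c(\mathbf m,k)\,\sigma(\langle\mathbf m,\mathbf x\rangle+k),\qquad J\subset\mathbb Z^s\times\mathbb Z\ \text{ finite},\tag{1.1}$$

are the coefficients $c(\mathbf m,k)$. Which functions can be approximated when these are integers too? The corresponding question for polynomials is classical. On an interval of length less than four, the obstructions lie on a finite set of algebraic integers (Hewitt and Zuckerman [9]; see Ferguson [6]). We answer the question for (1.1) in every dimension. There may now be an obstruction at every rational point, but these obstructions do not interact and there are no others.

Several related problems have been studied. Shklyaev [13] gives sufficient conditions for the density of networks with unit coefficients and real inner parameters; see also the survey [3]. Khan [11] uses the weights $0,\pm1$ with real thresholds. Güntürk and Li [8] treat deep networks with one-bit parameters, and Beknazaryan [2] obtains integer weights by means of specially chosen activation functions. Integer networks of unrestricted depth with $\sigma(t)=t_+$ form a lattice-ordered group, whose closure follows from the Stone–Weierstrass theorems for such groups [1, 7]. Those theorems do not apply to (1.1), which for $s\ge2$ is not closed under maxima. We know of no earlier description of the closure of (1.1) with integer coefficients.

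As in [4], we pass from one variable to several through ridge functions. Section 2 treats one variable by pulse-frequency modulation, a device borrowed from signal processing. Section 3 proves a density theorem for ridge functions whose profiles satisfy arithmetic constraints. The difficulty there is that the rounding error must not grow with the number of directions. We control it by a greedy correction, in the spirit of the error feedback used in quantization (cf. [8]). The two results are combined in Section 4.

## 2. Approximation by Integer Combinations of a Sigmoidal Function

All functions are real-valued, and $\|\cdot\|$ is the uniform norm. Put $\Delta\sigma(t)=\sigma(t+1)-\sigma(t)$. We call $\sigma\in C(\mathbb R)$ *admissible* if $\sigma(t)\to0$ as $t\to-\infty$ and, for some $r\ge0$,

$$\psi:=\Delta^r\sigma\ \text{ is integrable and of bounded variation on }\mathbb R,\qquad\int\psi\ne0.\tag{2.1}$$

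A sigmoidal function is a continuous function with the limits $0$ at $-\infty$ and $1$ at $+\infty$. If it has bounded variation, it is admissible with $r=1$. Other examples are the Gaussian ($r=0$), the softplus and GELU functions ($r=2$), and $t_+^d$ for integers $d\ge1$ ($r=d+1$).

For $\mathbf x\in\mathbb Q^s$, let $\operatorname{den}\mathbf x$ be the least integer $q\ge1$ with $q\mathbf x\in\mathbb Z^s$. In any dimension, $F_Q$ denotes the set of rational points with denominator at most $Q$. Let $\Gamma_q$ be the closed subgroup of $\mathbb R$ generated by the numbers $\sigma(j/q)$, $j\in\mathbb Z$. For $f\in C(K)$, set

$$\rho_K(f)=\sup_{\mathbf x\in K\cap\mathbb Q^s}\operatorname{dist}\big(f(\mathbf x),\Gamma_{\operatorname{den}\mathbf x}\big),\qquad A(K)=\{f\in C(K):\rho_K(f)=0\},$$

with $\sup\emptyset=0$. Finally, let $Z_s(\sigma)$ be the set of networks (1.1) with integer coefficients. Clearly their restrictions to $K$ belong to $A(K)$. Our main result is the following.

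**Theorem 2.1.** *Let $\sigma$ be admissible and let $K\subset\mathbb R^s$ be compact. Then the closure of $Z_s(\sigma)$ in $C(K)$ is $A(K)$. More precisely,*

$$\inf_{g\in Z_s(\sigma)}\|f-g\|=\rho_K(f),\qquad f\in C(K).\tag{2.2}$$

In this section we prove the case $s=1$. Throughout, $\sigma$ is admissible and $\psi$ is as in (2.1). Note that $\psi$ tends to zero at $\pm\infty$ and is uniformly continuous.

Since $\Delta^i\sigma(t)=\sum_{k\ge1}\Delta^{i+1}\sigma(t-k)$, the numbers $\psi(j/q)$ also generate $\Gamma_q$ as a closed group. For large $q$ these numbers are not all equal, while consecutive ones are uniformly close. Hence the groups have the following two properties:

$$\Gamma_d\subset\Gamma_q\quad\text{if }d\mid q;\tag{2.3}$$

$$\text{given }\eta>0,\ \ \Gamma_q\text{ meets every closed interval of length }\eta\text{ for all large }q.\tag{2.4}$$

The first lemma shows that the two assertions of Theorem 2.1 are equivalent.

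**Lemma 2.1.** *For every $f\in C(K)$, we have $\operatorname{dist}(f,A(K))=\rho_K(f)$.*

*Proof.* The inequality $\ge$ is clear. Given $\eta>0$, choose $Q$ so that (2.4) holds for $q>Q$. At each of the finitely many points $\mathbf x\in K\cap F_Q$, move the value of $f$ to a nearest element of $\Gamma_{\operatorname{den}\mathbf x}$. Tietze's theorem then gives $f_1\in C(K)$ with $\|f-f_1\|\le\rho_K(f)$ and $\rho_K(f_1)\le\eta$. Repeat this with $\eta/2,\eta/4,\dots$. The resulting sequence converges to an element of $A(K)$ within $\rho_K(f)+2\eta$ of $f$. ∎

By a *simple network* we mean a sum

$$\sum_{(\mathbf m,k)\in J}\pm\,\psi(\langle\mathbf m,\mathbf x\rangle+k),\qquad J\subset\mathbb Z^s\times\mathbb Z\ \text{ finite},$$

in which the sign depends only on $\mathbf m$, and the weights $\mathbf m$ and $-\mathbf m$ never both occur. Simple networks belong to $Z_s(\sigma)$. The sum of two of them is simple if every weight of the second is longer than every weight of the first.

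**Lemma 2.2.** *For every $B>0$ and $0<\varepsilon\le1$ there is an integer $Q$ with the following property. Let $K\subset\mathbb R$ be compact, and let $f\in C(K)$ satisfy $\|f\|\le B$ and $f=0$ on $K\cap F_Q$. Then $\|f-g\|<6\varepsilon$ for a simple network $g$ whose weights are positive and as large as we please.*

*Proof.* We first choose $Q$. Put $a=\int\psi$ and $b=(B+1)/|a|$. The measure $\nu=d\psi$ is finite, has no atoms, and satisfies $\nu(\mathbb R)=0$. Let $\beta(t)=t-\lfloor t\rfloor$, and choose trigonometric polynomials $P,T$ of period one with

$$P\le\beta\le P+T,\qquad|\nu|(\mathbb R)\int_0^1T\le\varepsilon/2.$$

For every continuous function $\varphi$,

$$\Big|\int\beta(\varphi)\,d\nu\Big|\le\Lambda(\varphi):=\Big|\int P(\varphi)\,d\nu\Big|+\int T(\varphi)\,d|\nu|.\tag{2.5}$$

If $\varphi(t)=\theta-\xi t$, expanding $P$ and $T$ gives $\Lambda(\varphi)\le\varepsilon/2+G(\xi)$, where $G$ is a finite positive combination of the functions $|\widehat\nu(j\xi)|$ and $\big|\widehat{|\nu|}(j\xi)\big|$, $j\ge1$.

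Wiener's theorem [10, Chap. VI] states that $R^{-1}\int_{-R}^R|\widehat\mu|^2\to0$ as $R\to\infty$ for every finite measure $\mu$ without atoms. Thus $G$ is nonnegative, uniformly continuous, and of mean value zero. It is therefore at most $\varepsilon/2$ on arbitrarily remote intervals of length $2b$. Fix $\lambda>b+1$ such that

$$\Lambda(t\mapsto\theta-\xi t)\le\varepsilon\qquad(\theta\in\mathbb R,\ |\xi-\lambda|\le b).\tag{2.6}$$

Call $Y\subset\mathbb R$ *separated* if its points are at least $1/(2\lambda)$ apart. We have

$$\sum_{n\in\mathbb Z}\ \max_{[n,n+1]}|\psi|\le\int|\psi|+|\nu|(\mathbb R)<\infty.$$

Hence, for each fixed $C$,

$$\sum_{y\in Y,\ |t-y|>R}|\psi(t-y+e_y)|\to0\qquad(R\to\infty),\tag{2.7}$$

uniformly in $t$, in separated sets $Y$, and in $|e_y|\le C$. By (2.7) and uniform continuity, there is $\delta\in(0,1/(2\lambda))$ such that

$$\sum_{y\in Y}|\psi(t-y+e_y)-\psi(t-y)|\le\varepsilon\tag{2.8}$$

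whenever $Y$ is separated and $|e_y|\le\delta$. We take any $Q\ge1/\delta$.

Now let $f$ be given. At the cost of an error $\varepsilon$ on $K$, we may assume that $f\in C(\mathbb R)$, that $\|f\|\le B+1$, and that $f$ is supported in a finite union $E$ of disjoint compact intervals missing $F_Q$. Within the same error we may arrange that the integral of $f/a$ over each of these intervals is rational. Let $N$ tend to infinity through the multiples of a common denominator of these integrals, and set

$$\Phi(y)=\lambda y+\frac Na\int_{-\infty}^{y/N}f,\qquad Y^+=\Phi^{-1}(\mathbb Z),\qquad Y^-=\lambda^{-1}\mathbb Z.$$

Both sets are separated, since $|\Phi'-\lambda|\le b$. They coincide outside $NE$, where $\Phi(y)-\lambda y$ is an integer.

Writing $\lfloor\Phi\rfloor=\Phi-\beta(\Phi)$ and integrating by parts, we obtain

$$\sum_{y\in Y^+}\psi(z-y)=\int\psi(t)\,\Phi'(z-t)\,dt-\int\beta(\Phi(z-t))\,d\nu(t).$$

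The first integral is $\lambda a+f(z/N)+o(1)$, uniformly in $z$. Moreover, $\Phi(z-t)=\Phi(z)-\Phi'(z)t+o(1)$, uniformly in $z$ and in bounded $t$. So (2.5) and (2.6) bound the modulus of the second integral by $\varepsilon+o(1)$. The same calculation applies to $Y^-$, with $f$ replaced by zero. Subtracting, we find that uniformly in $x$,

$$\Big|f(x)-\sum_{y\in Y^+\cap NE}\psi(Nx-y)+\sum_{y\in Y^-\cap NE}\psi(Nx-y)\Big|\le2\varepsilon+o(1).\tag{2.9}$$

It remains to make the thresholds integers, which we do by changing the weights. Let

$$D_H(x)=\sup_{z\in\mathbb R}\operatorname{dist}\big(z,\{jx+k:\ j,k\in\mathbb Z,\ 0\le j<H\}\big).$$

This is continuous in $x$ and nonincreasing in $H$. Its limit is $0$ for irrational $x$ and $1/(2\operatorname{den}x)$ for rational $x$. Since $E$ is compact and misses $F_Q$, there is an $H$, independent of $N$, with $D_H<\delta/2$ on $E$. For each term in (2.9) we can therefore choose integers $j,k$ with

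$$|jy/N+k+y|<\delta/2,\tag{2.10}$$

where $0\le j<H$ for $Y^+$ and $H\le j<2H$ for $Y^-$. Replace $\psi(Nx-y)$ by

$$\psi((N+j)x+k)=\psi(Nx-y+e_y),\qquad|e_y|\le2H|x-y/N|+\delta/2.$$

Fix $x\in K$. By (2.8), the terms with $|x-y/N|\le\delta/(4H)$ change each of the two sums by at most $\varepsilon$. For the other terms, $|Nx-y|>N\delta/(4H)$ and $e_y$ is bounded independently of $N$ and $x$, so they contribute $o(1)$ by (2.7). The total error is at most $5\varepsilon+o(1)$.

The two sums use different weights. If two points $y,y'$ of the same sum receive the same pair $(j,k)$, then (2.10) gives $|y-y'|<\delta$, so that $y=y'$. Thus the network is simple, and its weights are at least $N$. ∎

**Proposition 2.1.** *Let $K\subset\mathbb R$ be compact. Every $f\in A(K)$ is a uniform limit of simple networks whose weights are positive and exceed any prescribed number.*

*Proof.* As in [4, 5], we let weights tend to infinity at a rational point. Given $x_0=p/q$ in lowest terms and $j\in\mathbb Z$, take $m>0$ with $mp\equiv j\pmod q$. The *spike*

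$$\psi\big(m(x-x_0)+j/q\big)$$

has an integer threshold and takes the value $\psi(j/q)$ at $x_0$. As $m\to\infty$, it tends to zero uniformly outside each neighborhood of $x_0$. All spikes below are given large and distinct weights.

Let $0<\varepsilon\le1$. Choose $Q_0$ so that $\psi$ oscillates by at most $\min(\varepsilon,\|\psi\|/2)$ on intervals of length $1/Q_0$. Since $f\in A(K)$, there is a signed sum $g_0$ of spikes with $|f-g_0|\le\varepsilon$ on $K\cap F_{Q_0}$. Put

$$B_0=\|f-g_0\|,\qquad B=3B_0+2\|\psi\|+1,$$

and take $Q\ge Q_0$ from Lemma 2.2.

Let $q>Q_0$. Some $b_q=\psi(j/q)$ satisfies $|b_q|\ge\|\psi\|/2$, and every number between $0$ and $b_q$ lies within $\varepsilon$ of some $\psi(i/q)$. Division by $b_q$ with remainder shows that every number in $[-B_0,B_0]$ lies within $\varepsilon$ of a signed sum of at most $2B_0/\|\psi\|+2$ values $\psi(i/q)$.

We place the corresponding spikes at the points of $K\cap(F_Q\setminus F_{Q_0})$. If their weights are large enough, their signed sum $g_1$ satisfies

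$$\|g_1\|\le2B_0+2\|\psi\|+1,\qquad|f-g_0-g_1|\le2\varepsilon\ \text{ on }K\cap F_Q.$$

Hence $f-g_0-g_1$ lies within $2\varepsilon$ of a function of norm at most $B$ that vanishes on $K\cap F_Q$. Lemma 2.2 gives a simple network $g_2$, with weights larger than all those used so far, such that $\|f-g_0-g_1-g_2\|<8\varepsilon$. ∎

## 3. Approximation by Ridge Functions with Arithmetic Constraints

Let $V\subset\mathbb Z^s\setminus\{\mathbf0\}$, and write $K_{\mathbf v}=\{\langle\mathbf v,\mathbf x\rangle:\mathbf x\in K\}$. We denote by $R(V,K)$ the closure in $C(K)$ of the finite sums

$$\sum_ih_i(\langle\mathbf v_i,\cdot\rangle),\qquad\mathbf v_i\in V,\quad h_i\in A(K_{\mathbf v_i}).$$

By (2.3), this is a subgroup of $A(K)$. We ask for which $V$ it is all of $A(K)$. For unconstrained profiles, density follows from the algebraic interpolation property of [4]. Here an arithmetic condition is needed.

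**Definition.** *A set $V$ has the denominator property if, for every $\mathbf x\in\mathbb Q^s$, the set*

$$V_{\mathbf x}=\{\mathbf v\in V:\operatorname{den}\langle\mathbf v,\mathbf x\rangle=\operatorname{den}\mathbf x\}$$

*is not contained in a finite union of proper linear subspaces.*

**Proposition 3.1.** *If $R(V,K)=A(K)$ for all compact $K$ and all monotone sigmoidal $\sigma$, then $V$ has the denominator property.*

*Proof.* Suppose that the property fails at $\mathbf x$, and let $q=\operatorname{den}\mathbf x$. Since $V_{\mathbf x}$ consists of integer vectors, there are nonzero $\mathbf n_1,\dots,\mathbf n_l\in\mathbb Z^s$ such that each vector of $V_{\mathbf x}$ is orthogonal to one of them. The measure

$$\mu=\delta_{\mathbf x}*(\delta_{\mathbf0}-\delta_{\mathbf n_1})*\cdots*(\delta_{\mathbf0}-\delta_{\mathbf n_l})$$

is nonzero, has integer masses, and has a finite support $K\subset\mathbf x+\mathbb Z^s$. It annihilates all ridge functions with directions in $V_{\mathbf x}$.

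Choose $\sigma$ so that $\Gamma_q=\mathbb R$ and $\Gamma_d\subset q^{-1}\mathbb Z$ for all proper divisors $d$ of $q$. For $q=1$, the logistic function will do. For $q>1$, perturb $\min(t_+,1)$ near $1/q$ so that its value there is irrational. Then $A(K)=C(K)$, whereas $\int g\,d\mu\in q^{-1}\mathbb Z$ for every $g\in R(V,K)$. ∎

The converse holds as soon as the directions of $V$ are somewhere dense.

**Theorem 3.1.** *Suppose that $V$ has the denominator property and that the vectors $\mathbf v/|\mathbf v|$, $\mathbf v\in V$, are dense in a nonempty open subset $U$ of the unit sphere. Then $R(V,K)=A(K)$ for every admissible $\sigma$ and every compact $K\subset\mathbb R^s$.*

The proof uses two lemmas.

**Lemma 3.1.** *Let $F\subset K$ be finite. Every $f\in C(K)$ vanishing on $F$ is a uniform limit of sums of functions $g(\langle\boldsymbol\theta,\cdot\rangle)$, where $\boldsymbol\theta\in U$, and $g\in C(\mathbb R)$ has compact support and vanishes near $\langle\boldsymbol\theta,F\rangle$.*

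*Proof.* Let a measure on $K$ annihilate these functions, and let $\mu$ be its restriction to $K\setminus F$. By the Hahn–Banach theorem, it suffices to show that $\mu=0$.

For $\boldsymbol\theta\in U$, the image of $\mu$ under $\langle\boldsymbol\theta,\cdot\rangle$ is concentrated on $\langle\boldsymbol\theta,F\rangle$. For fixed $\mathbf x\notin F$, the set of $\boldsymbol\theta$ with $\langle\boldsymbol\theta,\mathbf x\rangle\in\langle\boldsymbol\theta,F\rangle$ is null. Fubini's theorem therefore shows that the image measure is zero for almost every $\boldsymbol\theta\in U$. So the analytic function $\widehat\mu$ vanishes on the cone over $U$, and $\mu=0$. ∎

Fix a continuous $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. The next lemma spreads corrections made on hyperplanes over thin slabs, with a loss that does not depend on their number.

**Lemma 3.2.** *Let $\mathbf v_1,\dots,\mathbf v_n$ be nonzero vectors, any $s$ of which are linearly independent. Let $c_i:\mathbb R\to[-\varepsilon,\varepsilon]$ vanish outside a finite set $T_i$, and suppose that*

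$$\Big|\sum_{i\le k}c_i(\langle\mathbf v_i,\mathbf x\rangle)\Big|\le B\qquad(\mathbf x\in K,\ 1\le k\le n).$$

*Then there are arbitrarily small $w_1,\dots,w_n>0$ such that*

$$\Big|\sum_{i=1}^n\sum_{\tau\in T_i}c_i(\tau)\,\chi\Big(\frac{\langle\mathbf v_i,\mathbf x\rangle-\tau}{w_i}\Big)\Big|\le B+s\varepsilon\qquad(\mathbf x\in K).\tag{3.1}$$

*Proof.* By rescaling, we may assume that $|\mathbf v_i|=1$. Choose $\gamma\in(0,1)$ such that $\max_{i\in I}|\langle\mathbf v_i,\mathbf y\rangle|\ge\gamma|\mathbf y|$ for all $\mathbf y$ and all sets $I$ of $s$ indices. Put $w_{i+1}=\gamma w_i/2$.

Consider the finitely many hyperplanes $\langle\mathbf v_i,\cdot\rangle=\tau$, $\tau\in T_i$. By compactness, if $w_1$ is small enough, those which pass within $2w_1$ of any one point $\mathbf x\in K$ have a common point $\mathbf p\in K$. The sum in (3.1) then equals

$$\sum_{i=1}^nc_i(\langle\mathbf v_i,\mathbf p\rangle)\,\chi_i,\qquad\chi_i=\chi\big(\langle\mathbf v_i,\mathbf x-\mathbf p\rangle/w_i\big).$$

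Let $k$ be the number of indices with $w_i\ge|\mathbf x-\mathbf p|$. For $i\le k$ we have $\chi_i=1$, and these terms have a sum of modulus at most $B$. If $i\ge k+2$ and $\chi_i\ne0$, then

$$|\langle\mathbf v_i,\mathbf x-\mathbf p\rangle|<2w_i\le\gamma w_{k+1}<\gamma|\mathbf x-\mathbf p|,$$

which can happen for at most $s-1$ indices. Together with $i=k+1$, this leaves at most $s$ further terms. ∎

*Proof of Theorem 3.1.* We begin with a remark. If $\tau$ is rational and $c\in\Gamma_{\operatorname{den}\tau}$, then for every compact $X\subset\mathbb R$,

$$\rho_X\big(c\,\chi((\cdot-\tau)/w)\big)\to0\qquad(w\to0).\tag{3.2}$$

Indeed, the denominators of the other rational points in the support tend to infinity, so (2.4) applies.

Let $f\in A(K)$ and $\varepsilon>0$. Choose $Q$ so that (2.4) holds with $\eta=\varepsilon/2$ for $q>Q$, and put $F=K\cap F_Q$. For each $\mathbf p\in F$, take $\mathbf v\in V_{\mathbf p}$ separating $\mathbf p$ from the rest of $F$, and form $f(\mathbf p)\chi(\langle\mathbf v,\cdot-\mathbf p\rangle/w)$ with $w$ small. Adding these functions and using (3.2) and Lemma 2.1, we find $f_0\in R(V,K)$ with $|f-f_0|\le\varepsilon$ on $F$.

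Thus $f-f_0$ lies within $\varepsilon$ of a function vanishing on $F$, and Lemma 3.1 gives

$$\Big\|f-f_0-\sum_{l=1}^Lg_l(\langle\boldsymbol\theta_l,\cdot\rangle)\Big\|<2\varepsilon.\tag{3.3}$$

Splitting each term into equal parts, we may assume that $|g_l|\le\varepsilon/2$. Under sufficiently small changes of the $\boldsymbol\theta_l$, inequality (3.3) persists and each term still vanishes on $F$. Choose $Q'$ so that (2.4) holds with $\eta=\varepsilon/L$ for $q>Q'$.

We now construct, one index at a time, vectors $\mathbf v_i\in V$, profiles $u_i\in C(\mathbb R)$, and corrections $c_i:\mathbb R\to[-\varepsilon,\varepsilon]$ vanishing outside finite sets $T_i\subset\mathbb Q$. Each new vector is taken outside the span of any $s-1$ or fewer of its predecessors. At any stage, put

$$D(\mathbf x)=\sum_ic_i(\langle\mathbf v_i,\mathbf x\rangle).$$

Call $\mathbf x\in K$ a *vertex* if $\langle\mathbf v_i,\mathbf x\rangle\in T_i$ for at least $s$ indices. There are finitely many vertices, all of them rational, and $|D|\le(s-1)\varepsilon$ at the other points of $K$.

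The construction has $L$ rounds, before and after each of which

$$|D|\le s\varepsilon\ \text{ on }K,\qquad D=0\ \text{ on }F.\tag{3.4}$$

Round $l$ starts with a *rounding step*. Choose the next vector $\mathbf v_i$ with direction as close to $\boldsymbol\theta_l$ as was allowed after (3.3). This is possible because the directions of $V$ are dense in $U$. Set

$$u_i(t)=g_l(t/|\mathbf v_i|),\qquad T_i=K_{\mathbf v_i}\cap F_{Q'},\qquad c_i=-u_i\ \text{ on }T_i.$$

Now $|D|\le(s+\frac12)\varepsilon$ on $K$, and still $D=0$ on $F$. Every point $\mathbf p\in K$ with $|D(\mathbf p)|>s\varepsilon$ is thus a vertex with $\operatorname{den}\mathbf p>Q$.

For each such $\mathbf p$ in turn we make a *repair step*. By the denominator property, the next vector $\mathbf v_i$ can be chosen in $V_{\mathbf p}$ so that the hyperplane through $\mathbf p$ orthogonal to it contains no other current vertex and no point of $F$. Put $\tau=\langle\mathbf v_i,\mathbf p\rangle$, $T_i=\{\tau\}$, and $u_i=0$. Since $\operatorname{den}\tau>Q$, we can choose

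$$c_i(\tau)\in\Gamma_{\operatorname{den}\tau},\qquad\varepsilon/2\le|c_i(\tau)|\le\varepsilon,$$

with sign opposite to that of $D(\mathbf p)$. Afterwards $|D(\mathbf p)|\le s\varepsilon$. The other points of $K$ on the new hyperplane were not vertices, so $|D|\le s\varepsilon$ there as well. Off the hyperplane nothing changes. Each repair therefore removes one offending point and creates none, and finitely many repairs restore (3.4).

Let $n$ be the total number of steps. Lemma 3.2 applies with $B=(s+1)\varepsilon$. With the widths that it provides, put

$$h_i(t)=u_i(t)+\sum_{\tau\in T_i}c_i(\tau)\,\chi((t-\tau)/w_i).$$

By (3.1) and (3.3),

$$\Big\|f-f_0-\sum_{i=1}^nh_i(\langle\mathbf v_i,\cdot\rangle)\Big\|\le(2s+3)\varepsilon.$$

If the widths are small enough, then $h_i$ vanishes on $T_i$ for each of the $L$ rounding steps, so that $\rho_{K_{\mathbf v_i}}(h_i)\le\varepsilon/L$. For the repair steps, (3.2) allows us to assume that $\rho_{K_{\mathbf v_i}}(h_i)\le\varepsilon/n$. Applying Lemma 2.1 to each $h_i$, we conclude that $\operatorname{dist}(f,R(V,K))\le(2s+5)\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

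**Corollary 3.1.** *The set of nonzero integer vectors in any nonempty open cone satisfies the hypotheses of Theorem 3.1.*

*Proof.* If $\operatorname{den}\mathbf x=q$, then $q$ and the entries of $q\mathbf x$ have no common factor. So $\langle\mathbf v_0,q\mathbf x\rangle\equiv1\pmod q$ for some $\mathbf v_0\in\mathbb Z^s$. Every $\mathbf v\in\mathbf v_0+q\mathbb Z^s$ satisfies $\operatorname{den}\langle\mathbf v,\mathbf x\rangle=q$, and the directions of these vectors are dense in the sphere. ∎

## 4. Neural Networks with Integer Coefficients

By Lemma 2.1 and Corollary 3.1, Theorem 2.1 is contained in the following result, which also restricts the directions and bounds the coefficients.

**Theorem 4.1.** *Let $\sigma$ be admissible, with $r$ as in* (2.1), *and let $V$ be as in Theorem 3.1. Every $f\in A(K)$ is a uniform limit of simple networks whose weights are positive integer multiples of vectors in $V$. Written in the form* (1.1), *these networks have integer coefficients with*

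$$|c(\mathbf m,k)|\le\max(1,2^{r-1}).$$

*Proof.* Given $\varepsilon>0$, Theorem 3.1 provides $\mathbf v_i\in V$ and $h_i\in A(K_{\mathbf v_i})$, $1\le i\le n$, with

$$\Big\|f-\sum_{i=1}^nh_i(\langle\mathbf v_i,\cdot\rangle)\Big\|<\varepsilon.$$

By Proposition 2.1, each $h_i$ lies within $\varepsilon/n$ of a simple network $g_i$ on $K_{\mathbf v_i}$. Choose these networks successively, so that the weights of $g_i(\langle\mathbf v_i,\cdot\rangle)$ are longer than all earlier weights. Then $\sum_ig_i(\langle\mathbf v_i,\cdot\rangle)$ is simple and lies within $2\varepsilon$ of $f$.

For fixed $\mathbf m$, the sequence $c(\mathbf m,\cdot)$ is, up to sign, an $r$th difference of a sequence of zeros and ones. This gives the bound. ∎

Since $\Gamma_1\subset\Gamma_q$, the set $Z_s(\sigma)$ is dense in $C(K)$ for every $K$ exactly when $\Gamma_1=\mathbb R$. (For necessity, take $K=\{\mathbf0\}$.) This holds whenever $\sigma(k)\ne0$ for infinitely many negative integers $k$, and so for the Gaussian, softplus, and GELU functions. For a sigmoidal function we have $1\in\Gamma_1$, which gives the following.

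**Corollary 4.1.** *Let $\sigma$ be a sigmoidal function of bounded variation. The sums*

$$\sum_{(\mathbf m,k)\in J}\pm\,\sigma(\langle\mathbf m,\mathbf x\rangle+k),\qquad J\subset\mathbb Z^s\times\mathbb Z\ \text{ finite},$$

*are dense in $C(K)$ for every compact $K$ if and only if there is no integer $d\ge1$ with $\sigma(\mathbb Z)\subset d^{-1}\mathbb Z$. In particular, they are dense whenever $\sigma$ is strictly increasing.*

For the hyperbolic tangent even the signs are unnecessary. Apply Theorem 4.1 to $\sigma=1+\tanh$, for which $\psi=\Delta\tanh$, and absorb each minus sign by changing $(\mathbf m,k)$ to $(-\mathbf m,-k)$. It follows that the sums $\sum_{(\mathbf m,k)\in J}\tanh(\langle\mathbf m,\mathbf x\rangle+k)$ are dense in $C(K)$. Such a network is specified by a finite subset of $\mathbb Z^{s+1}$ alone.

For $\sigma(t)=t_+^d$ we have $\Gamma_q=q^{-d}\mathbb Z$, so every rational point imposes a condition. We record the case $d=1$.

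**Corollary 4.2.** *Let $\sigma(t)=t_+$. A function $f\in C(K)$ is a uniform limit of networks in $Z_s(\sigma)$ if and only if*

$$f(K\cap q^{-1}\mathbb Z^s)\subset q^{-1}\mathbb Z,\qquad q=1,2,\dots.$$

*Consequently, every network of any depth with this activation function and integer parameters is a uniform limit on $K$ of such networks with one hidden layer.*

This applies to $\max(x_1,\dots,x_s)$, and to all truth functions of Łukasiewicz logic, which are piecewise linear with integer coefficients [12]. On the other hand, (2.2) shows that the distance from $x_1x_2$ to these networks on $[0,1]^2$ is exactly $1/4$, the error being forced at $(\frac12,\frac12)$.

There are also intermediate cases. Let $\sigma(t)=(1-\cos\pi t)/2$ on $[0,1]$, continued by the constants $0$ and $1$. Then $\Gamma_1=\mathbb Z$, $\Gamma_2=\frac12\mathbb Z$, and $\Gamma_3=\frac14\mathbb Z$. For $q\ge4$, the number $\cos(\pi/q)$ is irrational and $\Gamma_q=\mathbb R$. As for polynomials, only finitely many conditions remain.

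Neither the limit at $-\infty$ nor the condition $\int\psi\ne0$ can be dropped from Theorem 2.1. If $\sigma(t)=\sqrt2+\min(t_+,1)$, then every $\Gamma_q$ is $\mathbb R$, yet $g(1)-g(0)\in\mathbb Z$ for all $g\in Z_1(\sigma)$. If $\sigma(t)=\sin2\pi t$ on $[0,1]$ and $\sigma=0$ elsewhere, then $\int_0^1g=0$ for all $g\in Z_1(\sigma)$. But (2.4) still holds, so a function of integral one that vanishes on $F_Q$, with $Q$ large, violates (2.2).

Bounded variation is essential to our proof of Lemma 2.2, and we make no claim for the sigmoidal functions of unbounded variation that [4] also allows. We leave open how large the weights must be for a given accuracy, and whether Theorem 3.1 holds for sets such as $\{1\}\times\mathbb Z^{s-1}$, $s\ge2$, whose directions are nowhere dense.
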